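# A strongly convergent algorithm for Hammerstein inclusions in Hilbert spaces, with rates determined by the smoothing of the kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a real Hilbert space, let $F,K:H\to2^H$ be everywhere defined, bounded and maximal monotone, and suppose that $0\in u+KFu$ is solvable. We give an algorithm that uses point evaluations of $F$ and $K$, has no step sizes, and converges strongly to a solution. Suppose that $K$ sends bounded sets into images of bounded sets under a known linear operator $B$ with singular values $O(j^{-s})$. Then the gap after $n$ evaluations is $O(n^{-1/2-s})$, up to a factor that can be made to grow arbitrarily slowly. A second parameter choice, for which we do not prove strong convergence in general, removes this factor. For every compact $B$, that choice has the best worst-case gap among deterministic methods, up to constant factors in the bound and in $n$. If $K$ is linear, self-adjoint and nonnegative with eigenvalues $O(j^{-s})$, a companion algorithm has norm error $O(n^{-(1+s)/2})$. This is optimal among deterministic methods when the eigenvalues have exactly that order. Cost is counted in evaluations; between them, the algorithms solve finite-dimensional convex programs.

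**Keywords:** Hammerstein inclusion; Maximal monotone maps; Strong convergence; Inscribed ellipsoids; Oracle complexity

## 1 Introduction

Let $\Omega\subset\mathbb R^d$ be bounded and measurable. The Hammerstein integral inclusion asks for a function $u$ with
$$0\in u(x)+\int_\Omega k(x,y)f(y,u(y))\,dy,$$
where each $f(y,\cdot)$ is a monotone graph, possibly with jumps. Writing $K$ for the integral operator and $F$ for the superposition operator gives
$$0\in u+KFu. \tag{1.1}$$
The Dirichlet problem $0\in-\Delta u+f(x,u)$ has this form with $K=(-\Delta)^{-1}$. Quasilinear problems lead to nonlinear $K$.

Brézis and Browder [4] studied Galerkin approximations of (1.1). Chidume and Zegeye [8] passed to $H\times H$ and the monotone operator
$$T(u,v)=(Fu-v)\times(Kv+u), \tag{1.2}$$
whose zeros give the solutions of (1.1). Iterative regularization, which goes back to Bruck [5] and Bakushinskii [1], then yields strongly convergent schemes. Minjibir and Mohammed [14] treated continuous multivalued maps in this way. Bello, Omojola and Yahaya dropped continuity and added an inertial term.

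**Theorem 1.1** (Bello, Omojola and Yahaya [3]). *Let $F,K$ be everywhere defined, bounded and maximal monotone, and let (1.1) be solvable. Put $h_n=u_n+c_n(u_{n-1}-u_n)$, $p_n=v_n+c_n(v_{n-1}-v_n)$ and*
$$\begin{aligned}u_{n+1}&=h_n-\lambda_n(\xi_n-p_n+\theta_nh_n),&&\xi_n\in Fh_n,\\ v_{n+1}&=p_n-\lambda_n(\eta_n+h_n+\theta_np_n),&&\eta_n\in Kp_n,\end{aligned}\tag{1.3}$$
*with $\lambda_n,\theta_n\in(0,1)$ and $c_n\in[0,1)$. Assume that $\theta_n$, $\lambda_n/\theta_n$ and $(\theta_{n-1}/\theta_n-1)/(\lambda_n\theta_n)$ tend to $0$, that $\sum\lambda_n\theta_n=\infty$, and that $\sum c_n<\infty$. Then, subject to a restriction $\lambda_n\le\gamma_0\theta_n$, the sequence $u_n$ converges strongly to a solution.*

The constant $\gamma_0$ depends on bounds for $F$ and $K$ around an unknown solution. The theorem gives no rate. It also makes no use of the fact that, in applications, $K$ usually smooths its argument.

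For discontinuous monotone problems, the classical dimension-free rate is $n^{-1/2}$, and cutting planes converge geometrically in fixed dimension [15, 16]. Rodomanov and Nesterov [18] obtain essentially the better of the subgradient and ellipsoid rates with one method. Recent dimension-adaptive methods appear in [10, 20].

The closest result we know is due to Bullins, Guzmán, Martínez-Rubio and Molina [6, Proposition 13]. They minimize an $L^2$-Lipschitz convex function over the unit ball of $H^t([0,1]^d)$ at the rate $n^{-1/2-t/d}$, up to logarithms, for $0<t\le d/2$. Their general strategy takes exponential time. A polynomial-time method for $\ell_p$ balls is given in [13].

In this paper we prove the following.

1. Under the hypotheses of Theorem 1.1 on $F$ and $K$, an algorithm with no step sizes and no unknown threshold converges strongly to an identified solution. Its gap is bounded in terms of a known smoothing operator $B$ (Theorem 3.1).
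2. The bound holds for nonlinear multivalued $K$ and for every decay of the singular values of $B$. With constant initial radii it has no logarithmic loss, and for compact $B$ it is optimal among deterministic methods (Corollary 3.2, Theorem 4.3). For functions that can be evaluated on the whole space, this extends the Sobolev rate of [6] to all $t>0$ and removes the logarithms (Corollary 3.3).
3. For linear self-adjoint $K\ge0$ with eigenvalues of power order, we find the optimal deterministic rate of convergence in norm (Theorems 3.4 and 4.3).

Several ideas are borrowed. Lemma 2.4 adapts the inscribed ellipsoid argument of Tarasov, Khachiyan and Erlikh [19]. We replace volume, which has no meaning in infinite dimension, by a Gaussian relative entropy of the kind used in confidence-weighted learning [9]. Log-determinant bounds are familiar from the second-order perceptron [7]. The averaging weights are accuracy certificates [15], the anchors follow Haugazeau [12], and the lower bounds use resisting oracles in the style of [16].

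## 2 Preliminaries

We use two hypotheses.

**(H1)** $F,K:H\to2^H$ are maximal monotone, have nonempty values, are bounded on bounded sets, and (1.1) has a solution.

**(H2)** $B:X\to H$ is a given bounded linear operator on a real Hilbert space $X$. There is a nondecreasing function $\omega$ such that, whenever $\|u\|,\|v\|\le t$, every $\xi\in Fu$ has $\|\xi\|\le\omega(t)$, and every $\eta\in Kv$ equals $By$ for some $\|y\|\le\omega(t)$.

Under (H1), hypothesis (H2) always holds with $B=I$. For linear $K$ it also holds with $B=K$. The algorithm applies $B$ and $B^*$, but needs neither $\omega$ nor the vectors $y$.

**Definition 2.1.** For $R>0$, let
$$\operatorname{Gap}_R(u,v)=\sup\{\langle\xi-v,u-p\rangle+\langle\eta+u,v-q\rangle:\ \|p\|,\|q\|\le R,\ \xi\in Fp,\ \eta\in Kq\}.$$
The expression in braces equals $\langle(\xi-q,\eta+p),(u-p,v-q)\rangle$. So this is the usual restricted gap [17] of the operator (1.2), and it does not depend on $B$.

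For a bounded linear operator $\Lambda$, let $\sigma_j(\Lambda)=\inf\{\|\Lambda-L\|:\operatorname{rank}L<j\}$. For $m>0$, put
$$E_m(\Lambda)=\sup_{l\ge1}\big(e^{-m}\sigma_1(\Lambda)\cdots\sigma_l(\Lambda)\big)^{1/l}.$$
For compact $\Lambda$, the $\sigma_j$ are the singular values and $E_m$ is comparable to an entropy number [11]. Clearly $E_m$ is nonincreasing in $m$, $E_m(\Lambda^*)=E_m(\Lambda)\le\|\Lambda\|$, and $E_m\ge\sigma_m/e$ for integer $m$. Using $l!\ge(l/e)^l$ and maximizing over $l$ gives
$$E_m\le\begin{cases}c_0(s/m)^s&\text{if }\sigma_j\le c_0j^{-s},\ s\ge0,\\ c_0e^{-\sqrt{2bm}}&\text{if }\sigma_j\le c_0e^{-bj},\ b>0,\\ \|\Lambda\|e^{-m/d}&\text{if }\operatorname{rank}\Lambda\le d,\end{cases}\tag{2.1}$$
with $0^0=1$.

On $Z=X\times H$ define
$$A(x,v)=\{(B^*(\xi-v),\ \eta+Bx):\ \xi\in F(Bx),\ \eta\in Kv\}.$$
One evaluation of $A$ takes one element of a value of $F$ and one element of a value of $K$.

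**Lemma 2.2.** *Under (H1) and (H2), $A$ is maximal monotone and has a zero. If $0\in A(x,v)$, then $Bx$ solves (1.1).*

*Proof.* Since $F$ has full domain, $B^*FB$ is maximal monotone. Adding a bounded skew linear operator to $B^*FB\times K$ preserves maximality [2, Chap. 25].

If $u$ solves (1.1), there is $v\in Fu$ with $-u\in Kv$. By (H2), $u=Bx$ for some $x$, and then $0\in A(x,v)$.

Conversely, let $\xi\in F(Bx)$, $B^*(\xi-v)=0$ and $\eta=-Bx\in Kv$. For $\eta'\in Kq$, the difference $\eta-\eta'$ lies in the range of $B$. Hence $\langle\eta-\eta',\xi-q\rangle=\langle\eta-\eta',v-q\rangle\ge0$. Maximality gives $-Bx\in K\xi$. ∎

For the rest of this section, $Z$ may be any real Hilbert space. We write $g\otimes g$ for the operator $z\mapsto\langle g,z\rangle g$.

**Lemma 2.3.** *Let $g_i=\Lambda_1p_i+\Lambda_2q_i$ for $i\le n$, where $\Lambda_1,\Lambda_2$ are bounded linear operators from Hilbert spaces into $Z$, $\|p_i\|\le M_1$ and $\|q_i\|\le M_2$. Put $\Gamma=M_1E_m(\Lambda_1)+M_2E_m(\Lambda_2)$. Then, for $\kappa>0$,*
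$$\log\det\Big(I+\kappa\sum_i g_i\otimes g_i\Big)\le4m+2\kappa n\Gamma^2 .$$

*Proof.* The Gram determinant of any $l$ of the vectors $\Lambda_1p_i$ is at most
$$M_1^{2l}\big(\sigma_1(\Lambda_1)\cdots\sigma_l(\Lambda_1)\big)^2\le e^{2m}\big(M_1E_m(\Lambda_1)\big)^{2l}.$$
Let $P_1=2\kappa\sum\Lambda_1p_i\otimes\Lambda_1p_i$. Expansion in principal minors of the Gram matrix gives
$$\det(I+P_1)\le e^{2m}\big(1+2\kappa M_1^2E_m(\Lambda_1)^2\big)^n.$$
The analogous bound holds for $P_2=2\kappa\sum\Lambda_2q_i\otimes\Lambda_2q_i$. Finally, $\kappa\sum g_i\otimes g_i\preceq P_1+P_2$, and
$$\det(I+P_1+P_2)=\det(I+P_1)\det\big(I+P_2^{1/2}(I+P_1)^{-1}P_2^{1/2}\big)\le\det(I+P_1)\det(I+P_2).$$
Take logarithms and use $\log(1+t)\le t$. ∎

Consider pairs $(y,\Sigma)$, where $y\in Z$ and $\Sigma$ is self-adjoint and positive definite with $\Sigma-I$ of finite rank. Put $\|g\|_\Sigma=\langle\Sigma g,g\rangle^{1/2}$ and
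$$\Phi(y,\Sigma)=\tfrac12\big(\|y\|^2+\operatorname{tr}(\Sigma-I)-\log\det\Sigma\big)\ \ge\ \tfrac12\|y\|^2 .$$
We minimize $\Phi$ under finitely many constraints
$$\langle g_j,y\rangle+\|g_j\|_\Sigma\le b_j. \tag{2.2}$$
These say that the ellipsoid with center $y$ and shape $\Sigma$ lies in given half-spaces.

Let $P$ be the orthogonal projection onto the span of the $g_j$. Replacing $(y,\Sigma)$ by $(Py,\,P\Sigma P+I-P)$ preserves (2.2). By Fischer's determinant inequality, it does not increase $\Phi$. The problem is therefore finite-dimensional, and by coercivity it has a minimizer whenever it is feasible. In the variables $(y,\Sigma^{1/2})$ it is a convex program.

**Lemma 2.4.** *Let $(y,\Sigma)$ minimize $\Phi$ subject to (2.2). Let $(y',\Sigma')$ satisfy (2.2) and also $\langle g,y'-y\rangle+\|g\|_{\Sigma'}\le0$ for some $g\ne0$. Then $\Phi(y',\Sigma')\ge\Phi(y,\Sigma)+1/8$.*

*Proof.* Work in a finite-dimensional subspace containing $y,y',g$, the $g_j$, and the ranges of $\Sigma-I$ and $\Sigma'-I$. Write $\Sigma=WW^*$ and $\Sigma'=WS^2W^*$, with $S$ positive diagonal. Let $s_0$ be the smallest diagonal entry of $S$. Put $\zeta=y'-y=Wh$ and $\Delta=\Phi(y',\Sigma')-\Phi(y,\Sigma)$. We compare $(y,\Sigma)$ with two competitors.

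First, let $S_t=I+t(S-I)$ for $0\le t\le1$. By the triangle inequality, $(y+t\zeta,WS_t^2W^*)$ satisfies (2.2). Its value is $\psi(t)=\psi_0(t)-\log\det S_t$, with $\psi_0$ a convex quadratic. Minimality gives $\psi'(0)\ge0$, so
$$\Delta\ge\psi(1)-\psi(0)-\psi'(0)\ge\operatorname{tr}(S-I)-\log\det S\ge s_0-1-\log s_0. \tag{2.3}$$

Second, let $y''=(y+y')/2$ and $\Sigma''=WSW^*+\frac14\zeta\otimes\zeta$. For each $j$ we have
$$\beta:=b_j-\langle g_j,y\rangle\ge\|W^*g_j\|,\qquad\beta':=b_j-\langle g_j,y'\rangle\ge\|SW^*g_j\|.$$
Therefore
$$\Big(\frac{\beta+\beta'}2\Big)^2=\beta\beta'+\tfrac14\langle g_j,\zeta\rangle^2\ge\langle\Sigma''g_j,g_j\rangle,$$
and $(y'',\Sigma'')$ satisfies (2.2). Moreover,
$$\|y''\|^2+\tfrac14\|\zeta\|^2=\tfrac12(\|y\|^2+\|y'\|^2),\qquad WSW^*\preceq\tfrac12(\Sigma+\Sigma'),$$
$$\log\det\Sigma''=\tfrac12(\log\det\Sigma+\log\det\Sigma')+\log\big(1+\tfrac14\langle S^{-1}h,h\rangle\big).$$
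Thus $\Phi(y,\Sigma)\le\Phi(y'',\Sigma'')$ gives $\Delta\ge\log(1+\frac14\langle S^{-1}h,h\rangle)$.

The additional constraint reads $\|SW^*g\|\le-\langle SW^*g,S^{-1}h\rangle$. Hence $\|S^{-1}h\|\ge1$ and $\langle S^{-1}h,h\rangle\ge s_0$, so
$$\Delta\ge\log(1+s_0/4). \tag{2.4}$$
If $s_0\le0.55$, then (2.3) gives $\Delta>0.147$. Otherwise (2.4) gives $\Delta>0.128$. ∎

**Procedure $\mathcal R(a,r,m)$.** The input is an operator $A:Z\to2^Z$ with nonempty values, a point $a$, a radius $r>0$ and an integer $m\ge1$. Put $\rho=r/\sqrt{2m}$ and $y_1=0$. For $i=1,2,\dots$:

1. Set $w_i=a+\rho y_i$ and obtain $g_i\in Aw_i$.
2. Minimize $\Phi(y,\Sigma)$ subject to $\langle g_j,y-y_j\rangle+\|g_j\|_\Sigma\le0$ for all $j\le i$.
3. Stop if $g_i=0$, if the problem is infeasible, or if its minimum is at least $4m$. Otherwise let $y_{i+1}$ be the center of a minimizer.

On stopping, return weights $\alpha_i\ge0$ with $\sum\alpha_i=1$ that minimize
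$$\sum\alpha_i\langle g_i,w_i-a\rangle+r\Big\|\sum\alpha_ig_i\Big\|=\max_{\|z-a\|\le r}\sum\alpha_i\langle g_i,w_i-z\rangle, \tag{2.5}$$
together with the minimum value $\varepsilon$.

**Lemma 2.5.** *The procedure makes at most $32m$ evaluations, all at points with $\|w_i-a\|\le2r$. If the $g_i$ have the form in Lemma 2.3, then $\varepsilon\le4r\Gamma/\sqrt m$.*

*Proof.* The unconstrained minimizer of $\Phi$ is $(0,I)$, with value $0$. By Lemma 2.4, the minimum at step $i$ is at least $i/8$, which bounds the number of steps. Every center used has $\|y_i\|^2<8m$, so $\|w_i-a\|\le2r$.

Suppose $\varepsilon>0$. By the minimax theorem, there is $z$ with $\|z-a\|\le r$ and $\langle g_i,w_i-z\rangle\ge\varepsilon$ for all $i$. In particular, no $g_i$ vanishes. Put
$$\kappa=\rho^2/\varepsilon^2,\qquad y=(z-a)/\rho,\qquad\Sigma=\Big(I+\kappa\sum g_i\otimes g_i\Big)^{-1}.$$
Then $\|g_i\|_\Sigma\le\varepsilon/\rho$, so $(y,\Sigma)$ satisfies all the constraints. The procedure must therefore have stopped because the minimum reached $4m$. Since $\|y\|^2\le2m$ and $\Sigma\preceq I$, Lemma 2.3 gives
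$$4m\le\Phi(y,\Sigma)\le m+\tfrac12\big(4m+64\kappa m\Gamma^2\big)=3m+16r^2\Gamma^2/\varepsilon^2 .$$
This is the asserted bound. ∎

## 3 Main theorem

Each evaluation $g\in Aw$ determines the set $\{z:\langle g,z-w\rangle\le0\}$, which contains all zeros of $A$. Let $\mathcal C$ be the intersection of these sets over all evaluations made so far. Initially $\mathcal C=Z$.

**Theorem 3.1.** *Assume (H1) and (H2), and let $(\delta_k)$ be a nonincreasing sequence in $(0,1]$. At stage $k=1,2,\dots$ proceed as follows.*

- *Let $a_k$ be the point of least norm in $\mathcal C$.*
- *Run $\mathcal R(a_k,r,2^k)$ for $r=\delta_k,2\delta_k,4\delta_k,\dots$ until, after a run, $\operatorname{dist}(a_k,\mathcal C)\le r/2$.*
- *From this accepted run, with points $w_i=(x_i,v_i)$ and values $\xi_i\in F(Bx_i)$, form*
$$\bar w_k=\sum\alpha_iw_i,\qquad\bar u_k=\sum\alpha_iBx_i,\qquad\bar\xi_k=\sum\alpha_i\xi_i .$$

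*Let $w^\dagger=(x^\dagger,v^\dagger)$ be the zero of $A$ of least norm. Put $u^\dagger=Bx^\dagger$, $D=\|w^\dagger\|$ and $\tau_k=2^{-k/2}E_{2^k}(B)$. Then:*

*(a) The first $k$ stages use at most $64\cdot2^k\big(1+\log_2^+(4D/\delta_k)\big)$ evaluations.*

*(b) If $\delta_k\to0$, then $\bar w_k\to w^\dagger$ strongly. In particular, $\bar u_k$ converges strongly to the solution $u^\dagger$ of (1.1).*

*(c) For every $R>0$, $\operatorname{Gap}_R(\bar u_k,\bar\xi_k)\le C\tau_k$, where $C$ depends only on $R$, $D$, $\|B\|$ and $\omega$.*

*(d) If $K$ is $\beta$-cocoercive, that is, $\langle Kv-Kv',v-v'\rangle\ge\beta\|Kv-Kv'\|^2$ with $\beta>0$, then $\|\bar u_k-u^\dagger\|^2\le C'\tau_k$. Here $C'$ depends only on $\beta$, $D$, $\|B\|$ and $\omega$.*

*Proof. Step 1: the radii.* The closed convex sets $\mathcal C$ decrease and contain $w^\dagger$. The projection inequality gives
$$\|w^\dagger-a_k\|^2\le D^2-\|a_k\|^2,\qquad\|a_l-a_k\|^2\le\|a_l\|^2-\|a_k\|^2\quad(l\ge k).$$
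So every run with $r\ge2D$ is accepted, and every stage ends. Also, $(a_k)$ converges strongly to some $a_\infty$ with $\|a_\infty\|\le D$.

Let $r_k$ be the accepted radius. If $r_k>\delta_k$, then the radius $r_k/2$ was rejected. At that moment $r_k/4<\operatorname{dist}(a_k,\mathcal C)$, and $\mathcal C$ contained both $a_{k+1}$ and $w^\dagger$. Hence
$$r_k\le\max\{\delta_k,4\|a_{k+1}-a_k\|\},\qquad r_k\le\max\{\delta_k,4D\}. \tag{3.1}$$
Stage $k$ therefore has at most $1+\log_2^+(4D/\delta_k)$ runs, and (a) follows from Lemma 2.5.

*Step 2: the certificate.* Consider the accepted run of stage $k$. Write $u_i=Bx_i$, let $\eta_i\in Kv_i$ be the values obtained, and let bars denote $\alpha$-averages. All its points satisfy $\|w_i\|\le D+2r_k\le2+9D$. By (H2),
$$g_i=(B^*(\xi_i-v_i),0)+(0,B(x_i+y_i')),\qquad\eta_i=By_i',$$
where $\|\xi_i\|$ and $\|y_i'\|$ are bounded in terms of $D,\|B\|,\omega$. Lemma 2.5 gives $\varepsilon\le4Mr_k\tau_k$, with $M$ depending only on these data.

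Since the run was accepted, there is $z_0\in\mathcal C$ with $\|z_0-a_k\|\le r_k/2$. By (2.5),
$$0\le\sum\alpha_i\langle g_i,w_i-z_0\rangle\le\varepsilon-\tfrac12r_k\|\bar g\| .$$
Consequently, for all $z\in Z$,
$$\|\bar g\|\le8M\tau_k,\qquad\sum\alpha_i\langle g_i,w_i-z\rangle\le M\tau_k\big(4r_k+8\|z-a_k\|\big). \tag{3.2}$$

*Step 3: strong convergence.* Let $\delta_k\to0$. By (3.1), $r_k\to0$. Since $\|\bar w_k-a_k\|\le2r_k$, we get $\bar w_k\to a_\infty$.

For $z^*\in Az$, monotonicity and (3.2) give
$$\langle z^*,\bar w_k-z\rangle\le M\tau_k(4r_k+8\|z-a_k\|).$$
As $\tau_k\le2^{-k/2}\|B\|$, it follows that $\langle z^*,a_\infty-z\rangle\le0$. By Lemma 2.2, $0\in Aa_\infty$. Since $\|a_\infty\|\le D$, we have $a_\infty=w^\dagger$. This proves (b).

*Step 4: the gap.* Put
$$\Delta_F=\sum\alpha_i\langle\xi_i-\bar\xi,u_i-\bar u\rangle,\qquad\Delta_K=\sum\alpha_i\langle\eta_i-\bar\eta,v_i-\bar v\rangle .$$
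The skew terms of $A$ cancel, so (3.2) with $z=\bar w$ yields
$$\Delta_F+\Delta_K=\sum\alpha_i\langle g_i,w_i-\bar w\rangle\le20Mr_k\tau_k. \tag{3.3}$$
Let $\xi\in Fp$ and $\eta\in Kq$ with $\|q\|\le R$. Averaging the monotonicity inequalities gives
$$\langle\xi-\bar\xi,\bar u-p\rangle\le\Delta_F,\qquad\langle\eta-\bar\eta,\bar v-q\rangle\le\Delta_K .$$
By (H2), $\eta-\bar\eta=By$ with $\|y\|$ bounded in terms of $R,D,\omega$. Since $\bar g=(B^*(\bar\xi-\bar v),\bar\eta+\bar u)$,
$$\begin{aligned}\langle\eta+\bar u,\bar\xi-q\rangle&=\langle\eta-\bar\eta,\bar v-q\rangle+\langle y,B^*(\bar\xi-\bar v)\rangle+\langle\bar\eta+\bar u,\bar\xi-q\rangle\\&\le\Delta_K+8M\tau_k\big(\|y\|+\|\bar\xi\|+R\big).\end{aligned}\tag{3.4}$$
Adding the bound for $F$ and using (3.3) proves (c).

*Step 5: cocoercive $K$.* Since $0\in Aw^\dagger$, we have $Kv^\dagger=-u^\dagger$. Monotonicity of $F$ gives $\langle g_i,w_i-w^\dagger\rangle\ge\beta\|\eta_i+u^\dagger\|^2$. By convexity and (3.2),
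$$\beta\|\bar\eta+u^\dagger\|^2\le M\tau_k(4r_k+8D).$$
Together with $\|\bar u+\bar\eta\|\le8M\tau_k$ and $\tau_k\le\|B\|$, this proves (d). ∎

**Corollary 3.2.** *Assume (H1) and (H2). After $n$ evaluations, with $n$ large, take the output of the last completed stage. If $\delta_k\equiv1$, its gap is at most*
$$C\,E_{cn}(B)/\sqrt n ,$$
*where $c>0$ depends only on $D$, and $C$ only on $R,D,\|B\|,\omega$. In particular, it is $O(n^{-1/2-s})$ if $\sigma_j(B)=O(j^{-s})$.*

*Given any $\ell(n)\to\infty$, one can instead choose $\delta_k\to0$ so that the outputs converge strongly and the same bound holds with $n/\ell(n)$ in place of $n$.*

*Proof.* If $k$ is the last completed stage, then (a) gives
$$n<128\cdot2^k\big(1+\log_2^+(4D/\delta_{k+1})\big).$$
For $\delta_k\equiv1$, apply (c) and (2.1). For the last claim, let $\delta_k$ decrease to $0$ so slowly that $\log(1/\delta_{k+1})=o(\inf_{n\ge2^k}\ell(n))$. For large $n$, either $2^k\ge n$, or the displayed inequality gives $2^k\ge n/\ell(n)$. ∎

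For instance, $\delta_k=1/k$ allows $\ell(n)=O(\log\log n)$.

**Corollary 3.3.** *Let $\varphi:H\to\mathbb R$ be convex and Lipschitz, and let $Q$ be the image under $B$ of the closed unit ball of $X$. With $n$ subgradients of $\varphi$ at points of $H$, for $n$ large, one obtains $u\in Q$ with $\varphi(u)-\min_Q\varphi\le CE_{cn}(B)/\sqrt n$. The constants depend only on $\|B\|$ and the Lipschitz constant.*

*Proof.* Take $F=\partial\varphi$, let $K$ be the subdifferential of the support function of $Q$, and let $\delta_k\equiv1$. Then $K(H)=K0=Q=-Q$. Minimizers of $\varphi$ on $Q$ solve (1.1), and $D\le1+\operatorname{Lip}\varphi$. For $p\in Q$,
$$\varphi(\bar u)-\varphi(p)\le\sum\alpha_i\langle\xi_i,u_i-p\rangle=\Delta_F+\langle\bar\xi,\bar u-p\rangle .$$
By (3.3), and by (3.4) with $q=0$ and $\eta=-p$, this is at most $C\tau_k$. The point $u=-\bar\eta$ lies in $Q$ and is within $8M\tau_k$ of $\bar u$. Count evaluations as in Corollary 3.2. ∎

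For the unit ball of $H^t([0,1]^d)$ in $L^2$, this gives $O(n^{-1/2-t/d})$ for every $t>0$.

For a symmetric linear kernel, the norm estimate (d) can be sharpened.

**Theorem 3.4.** *Let $F$ be everywhere defined, bounded and maximal monotone. Let $K$ be bounded, linear, self-adjoint and nonnegative, with $\sigma_j(K)\le c_0j^{-s}$ for some $s\ge0$. Put $B=K^{1/2}$ and $A_0x=x+BF(Bx)$.*

*Choose $\xi_0\in F0$, and set $\hat x_0=0$ and $r_0=\|B\xi_0\|$. For $k\ge1$, as long as $r_{k-1}>0$, run $\mathcal R(\hat x_{k-1},r_{k-1},2^k)$ for $A_0$, and set*
$$(\hat x_k,r_k)=\begin{cases}\big(\sum\alpha_iw_i,\ \sqrt\varepsilon\big)&\text{if }\varepsilon<r_{k-1}^2,\\(\hat x_{k-1},r_{k-1})&\text{otherwise.}\end{cases}$$
*Then (1.1) has a unique solution $u^*$. After $n$ evaluations, the last completed stage $k$ satisfies*
$$\|B\hat x_k-u^*\|\le\|K\|^{1/2}r_k\le C_s\,c_0M\,n^{-(1+s)/2},$$
*where $M$ bounds $F$ on the ball of radius $4\|B\|r_0$ about $0$, and $C_s$ depends only on $s$.*

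*Proof.* By Minty's theorem, $A_0$ has a unique zero $x^*=-B\xi^*$, with $\xi^*\in F(Bx^*)$. Then $u^*=Bx^*$ solves (1.1). Conversely, a solution $u=-K\xi$ with $\xi\in Fu$ gives the zero $-B\xi$ of $A_0$, so $u=u^*$.

The operator $A_0$ is $1$-strongly monotone, so $\|x^*\|\le r_0$. If $\|\hat x_{k-1}-x^*\|\le r_{k-1}$, then (2.5) gives
$$\Big\|\sum\alpha_iw_i-x^*\Big\|^2\le\sum\alpha_i\|w_i-x^*\|^2\le\sum\alpha_i\langle g_i,w_i-x^*\rangle\le\varepsilon .$$
By induction, $\|\hat x_k-x^*\|\le r_k$ for all $k$.

The points of stage $k$ satisfy $\|w_i-x^*\|\le3r_{k-1}$, hence $\|w_i\|\le4r_0$. Also
$$g_i=(w_i-x^*)+B(\xi_i-\xi^*).$$
Lemma 2.5 with $\Lambda_1=I$ and $\Lambda_2=B$ gives
$$r_k^2\le4r_{k-1}\big(3r_{k-1}+2ME_{2^k}(B)\big)2^{-k/2}.$$
Put $\gamma=(1+s)/2$ and $t_k=2^{\gamma k}r_k$. Since $\sigma_j(B)\le\sqrt{c_0}\,j^{-s/2}$, estimate (2.1) yields
$$t_k^2\le12\cdot4^\gamma2^{-k/2}\,t_{k-1}^2+b\,t_{k-1},\qquad b=C_s'\sqrt{c_0}\,M .$$
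For $k>k_0(s)$ the first coefficient is at most $1/2$, so $t_k\le\max\{t_{k-1},2b\}$. For $k\le k_0(s)$ we have $t_k\le2^{\gamma k_0}r_0\le2^{\gamma k_0}\sqrt{c_0}\,M$. Hence $r_k\le C_s''\sqrt{c_0}\,M2^{-\gamma k}$. Finally, $n\le128\cdot2^k$ and $\|K\|\le c_0$. ∎

**Remark 1.** This algorithm needs no square root, eigenvalue or constant. All its vectors have the form $B\zeta$, with $\zeta$ in the span of the values $\xi_i$. Their inner products are $\langle K\zeta,\zeta'\rangle$, and $F$ is evaluated at points $K\zeta$. So one evaluation of $F$ and one of $K$ per step suffice. The quantity $\|K\|^{1/2}r_k$ is an a posteriori error bound.

## 4 Algorithms for comparison

We first show that (1.3) does not benefit from smoothing in the same way.

**Proposition 4.1.** *Let $H=\mathbb R$, $K=I$ and $F=\partial|\cdot|$, with values selected in $\{-1,1\}$. If the parameters are as in Theorem 1.1 and the iterates (1.3) tend to the solution pair $(0,0)$, then $\sum|u_n|=\infty$.*

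*Proof.* Eventually $|\xi_n-p_n+\theta_nh_n|\ge1/2$. Then $\lambda_n/2\le|u_{n+1}|+|u_n|+|u_{n-1}|$, while $\sum\lambda_n=\infty$. ∎

On this problem, Theorem 3.1(d) with $\delta_k\equiv1$ gives geometric convergence, by (2.1).

Next, closed-form steps already improve on $n^{-1/2}$. The following variant is related to the subgradient ellipsoid method [18]. It needs convex programs only for the weights and projections at the end of a run.

**Proposition 4.2.** *Replace steps 1–3 of $\mathcal R(a,r,m)$ by $N=h^{-2}$ steps, where $h=1/(32m)$, $w_1=a$, $\Sigma_1=I$, and*
$$\hat g_i=\frac{g_i}{\|g_i\|_{\Sigma_i}},\qquad w_{i+1}=w_i-rh\Sigma_i\hat g_i,\qquad\Sigma_{i+1}^{-1}=\Sigma_i^{-1}+h\,\hat g_i\otimes\hat g_i .$$
*Here $g_i\in Aw_i$, and the run stops if $g_i=0$. Then Theorem 3.1 holds with $\tau_k=2^{-k}E_{2^k}(B)$, and with $2048\cdot4^k$ in place of $64\cdot2^k$ in (a). For $\delta_k\equiv1$ and $\sigma_j(B)=O(j^{-s})$, the gap is $O(n^{-(1+s)/2})$.*

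*Proof.* Let $\|z-a\|\le r$ and $\langle g_i,w_i-z\rangle\ge0$ for all $i$. Put $V_i=\|w_i-z\|^2_{\Sigma_i^{-1}}/r^2$ and $t_i=\langle\hat g_i,w_i-z\rangle/r\in[0,\sqrt{V_i}]$. Then
$$V_{i+1}=V_i-2ht_i+h^2+h(t_i-h)^2\le V_i-ht_i(2-t_i)+2h^2 .$$
By induction, $V_i\le V_1+2(i-1)h^2\le3$. Summation gives $\sum t_i\le12/h$.

In an accepted run we can take $z=z_0$, for which $V_1\le1/4$. Since $\Sigma_i^{-1}\succeq I$, this gives $\|w_i-z_0\|\le3r/2$, and so $\|w_i-a\|\le2r$.

If $\varepsilon>0$, choose $z$ as in Lemma 2.5. The set $J=\{i:t_i\le24h\}$ has at least $N/2$ elements, and $\|g_i\|_{\Sigma_i}\ge\varepsilon/(24rh)$ on $J$. Add the terms $h\hat g_i\otimes\hat g_i$, $i\in J$, to $I$ in increasing order. The sum preceding term $i$ is $\preceq\Sigma_i^{-1}$, so each term multiplies the determinant by at least $1+h$. Lemma 2.3 with $\kappa=576r^2h^3/\varepsilon^2$ gives
$$8m\le\tfrac N2\log(1+h)\le4m+\frac{36r^2\Gamma^2}{m\varepsilon^2}.$$
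Thus $\varepsilon\le3r\Gamma/m$. The proof of Theorem 3.1 uses only the length of a run and these two properties of accepted runs. ∎

We now compare with all deterministic methods. Such a method may use $K$ and $B$ without restriction. It chooses $n$ points adaptively, receives one element of the value of $F$ at each, and returns an output. We may assume that the points are distinct.

**Theorem 4.3.** *Let $n\ge1$.*

*(a) Let $B$ be compact, or let $B=I$ with $\dim H=\infty$. There is $K$ such that, for every deterministic method, some $F$ satisfies (H1) and (H2) with $\omega\equiv1$ and $D\le1$, while the output satisfies*
$$\operatorname{Gap}_R(u,v)\ge\frac{E_{3n}(B)}{100\sqrt n}\qquad(R\ge\|B\|).$$

*(b) Let $K$ be compact, linear, self-adjoint and nonnegative, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. For every deterministic method, there is an everywhere defined maximal monotone $F$, with values of norm at most $\sqrt2$, for which the output satisfies*
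$$\|u-u^*\|\ge\tfrac16\sqrt{\mu_1\mu_{2n+1}/n}.$$

*Proof of (a).* We may assume $B\ne0$.

*A family of convex functions.* Start with a closed interval $I_0$ of length $L$. An infinite binary word determines nested intervals, where $I_{\nu+1}$ is the second or the fourth fifth of $I_\nu$. Put $h_\nu=15^{-\nu}L/5$. Let $\chi$ equal $h_\nu$ at both ends of $I_\nu$ and be affine on the two components of $I_\nu\setminus I_{\nu+1}$. Let it vanish at the common point of the intervals and have slopes $\pm1$ outside $I_0$.

The absolute slopes on $I_\nu\setminus I_{\nu+1}$ are $\frac{14}{15}3^{-\nu}$ and $\frac{14}{15}3^{-\nu-1}$. So $\chi$ is convex, nonnegative and $1$-Lipschitz.

Suppose that $I_\nu$ is fixed and $t\in\mathbb R$. To *refine away from $t$* is to choose the left candidate for $I_{\nu+1}$ if $t$ is at least the midpoint of $I_\nu$, and the right candidate otherwise. This determines $\chi$ near $t$.

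It also gives the largest value $\chi(t)$ compatible with $I_\nu$. This is clear for $t\notin I_\nu$. Otherwise normalize $I_\nu=[0,1]$ and, by symmetry, let $t\ge1/2$. The chosen function is the line through $(2/5,h_{\nu+1})$ and $(1,h_\nu)$. The alternative agrees with it at $1/2$ and decreases on $[1/2,3/5]$. It is at most $h_{\nu+1}$ on $[3/5,4/5]$, and it lies below the line on $[4/5,1]$.

*The operators.* Write $\sigma_j=\sigma_j(B)$. Choose $l\le3n$ maximizing $G=(e^{-3n}\sigma_1\cdots\sigma_l)^{1/l}$. Geometric means of the $\sigma_j$ are nonincreasing, so $G\ge E_{3n}(B)/e$.

Take orthonormal $e_1,\dots,e_l\in H$ and orthonormal $e_1',\dots,e_l'\in X$ with $Be_j'=\sigma_je_j$. Let
$$Q=\Big\{\sum t_je_j:\ |t_j|\le\sigma_j/\sqrt l\Big\},$$
which lies in the image of the unit ball. Let $K$ be the subdifferential of the support function of $Q$. Let $F=\partial\varphi$, where
$$\varphi(u)=\max_{j\le l}\chi_j(\langle u,e_j\rangle)$$
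and $\chi_j$ is built on $[-\sigma_j/\sqrt l,\sigma_j/\sqrt l]$ from a word still to be chosen.

Let $z\in Q$ have the zeros of the $\chi_j$ as its coordinates. Then $0\in Fz$ and $-z\in K0$. So (H1) and (H2) hold with $\omega\equiv1$ and $D\le1$.

*The answers.* At a query $p$, compute for each $j$ the value that $\chi_j(\langle p,e_j\rangle)$ would take after refining away from $\langle p,e_j\rangle$. Refine only a coordinate $j$ with the largest such value. Return $e_j$ times the right derivative of $\chi_j$ at $\langle p,e_j\rangle$. This vector belongs to $Fp$ for every completion of the words.

After $n$ queries, the depths $\nu_j$ sum to $n$. Since $15<e^3$, taking geometric means shows that some coordinate $j$, of depth $\nu=\nu_j$, has current height $h_\nu\ge2G/(5\sqrt l)$.

Given the output $(u,v)$, refine this coordinate away from $\langle u,e_j\rangle$, and complete all words arbitrarily. Let $p\in Q$ be $z$ with its $j$th coordinate replaced by the end of $I_{\nu+1}$ nearest to $\langle u,e_j\rangle$. Then $|\langle u-p,e_j\rangle|\ge|I_\nu|/10$. The set $Fp$ contains $\xi=\pm\frac{14}{15}3^{-\nu-1}e_j$, with the sign of $\langle u-p,e_j\rangle$. Taking $q=0$ and $\eta=-p$ in Definition 2.1 gives
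$$\operatorname{Gap}_R(u,v)\ge\langle\xi,u-p\rangle\ge\frac{14}{90}h_\nu\ge\frac{2E_{3n}(B)}{35e\sqrt{3n}}\ge\frac{E_{3n}(B)}{100\sqrt n}.$$

*Proof of (b).* Assume $\mu=\mu_{2n+1}>0$. Let $e_j$ be orthonormal eigenvectors, and put $b=\sqrt{\mu/(2n\mu_1)}$. For signs $s_j,t_j\in\{-1,1\}$, $2\le j\le2n+1$, let
$$\gamma_j=s_j\sqrt{\mu/\mu_j}\,e_j+t_jb\,e_1,\qquad F=\partial\max_j\langle\gamma_j,\cdot\rangle .$$
Each $\gamma_j$ has norm at most $\sqrt2$.

At a query $p$, choose an unused $j$ maximizing $|\langle p,e_j\rangle|/\sqrt{\mu_j}$. Give $s_j$ and $t_j$ the signs of $\langle p,e_j\rangle$ and $\langle p,e_1\rangle$, respectively. Return an already defined $\gamma_i$ maximizing $\langle\gamma_i,p\rangle$. Every vector defined later has inner product with $p$ at most $\langle\gamma_j,p\rangle$, so the answer lies in $Fp$.

After $n$ queries, $n$ indices remain. For these, set $s_j=1$, and set either all $t_j=1$ or all $t_j=-1$. The two instances give the same answers, and their means $\bar t=\frac1{2n}\sum t_j$ differ by $1$.

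In either instance, put
$$\theta=\frac{\bar t}{2-\bar t^2},\qquad\alpha_j=\frac{1+\theta\bar t-\theta t_j}{2n},\qquad v=\sum\alpha_j\gamma_j .$$
Then $\alpha_j\ge0$, $\sum\alpha_j=1$ and $\sum\alpha_jt_j=\theta$. Moreover,
$$\langle Kv,\gamma_j\rangle=\mu\alpha_j+\mu_1b^2\theta t_j=\frac{\mu(1+\theta\bar t)}{2n}$$
does not depend on $j$. Hence $v\in F(-Kv)$, and the unique solution is $u^*=-Kv$. Its first coordinate is $-\mu_1b\theta$.

Since $d\theta/d\bar t\ge1/2$ on $[-1,1]$, the two solutions are at least $\mu_1b/2$ apart. The common output is at distance at least $\mu_1b/4\ge\frac16\sqrt{\mu_1\mu/n}$ from one of them. ∎

Thus, for compact $B$, fixed $R\ge\|B\|$ and large $n$, the best deterministic worst-case gap over the class $\omega\equiv1$, $D\le1$ lies between
$$\frac{E_{3n}(B)}{100\sqrt n}\qquad\text{and}\qquad\frac{CE_{cn}(B)}{\sqrt n}.$$
When $\mu_j\asymp j^{-s}$ with $s>0$, the rate of Theorem 3.4 is optimal. These lower bounds concern general monotone $F$. They do not apply to methods that exploit a pointwise formula for $F$.

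## 5 Examples

The following rates are consequences of the theorems; we report no numerical experiments. Let $\Omega\subset\mathbb R^d$ be a bounded smooth domain, $H=L^2(\Omega)$, and let $F$ be everywhere defined, bounded and maximal monotone. Assume that (1.1) is solvable.

**Example 1.** For $K=(-\Delta)^{-1}$ with Dirichlet conditions, $\mu_j\asymp j^{-2/d}$. Theorem 3.4 gives the $L^2$ error $O(n^{-1/2-1/d})$, and Theorem 4.3(b) shows that this order is optimal over such $F$.

**Example 2.** Let $K$ be the inverse of the Dirichlet $p$-Laplacian, with $p>2$. This nonlinear maximal monotone map sends bounded subsets of $L^2$ to bounded subsets of $W_0^{1,p}\subset H_0^1$. Take for $B$ the embedding $H_0^1\to L^2$, for which $\sigma_j\asymp j^{-1/d}$. With $\delta_k\equiv1$, the gap is $O(n^{-1/2-1/d})$. With $\delta_k=1/k$, the iterates converge strongly and the gap is $O\big((n/\log\log n)^{-1/2-1/d}\big)$.

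**Example 3.** Let $K$ be linear and monotone, not necessarily symmetric, with $\sigma_j(K)\le c_0e^{-bj}$. With $B=K$ and $\delta_k\equiv1$, the gap is $O(e^{-c\sqrt n})$ for some $c>0$, even if $F$ is discontinuous.

## 6 Conclusion

We have obtained strong convergence under the operator hypotheses of Theorem 1.1, without its step-size conditions, and with rates that improve as $K$ smooths more. The price is storage of past evaluations and the solution of finite-dimensional convex programs. Two questions remain open.

1. For nonlinear $K$, can the same rates be reached without knowing $B$?
2. Under (H1) and (H2) alone, can a single sequence converge strongly and attain the exact optimal gap, without the factor $\ell(n)$?
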